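# When Does Denoising Preserve Neighborhoods? A Sharp Threshold for Text Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising is expected to make an autoencoder place similar sentences at nearby latent codes. Shen et al. (2020) proved this for four sentences, and gave an upper bound on the training objective that suggests the same for many clusters. We determine what the optimal encoders in their cluster model do. The codes are standard Gaussian samples in a fixed dimension $d\ge5$, decoder log-likelihoods are $L$-Lipschitz for a fixed $L$, and the number of equal-size clusters tends to infinity. There is a sharp threshold at the mean norm $L_c$ of the prior. For $L<L_c$, every global optimum spreads clusters along rays from the origin. Its nearest-neighbor recall tends to zero whenever a vanishing fraction of the data is retrieved, although the same codes admit nearly perfect recall. For $L>L_c$, every global optimum makes clusters compact, and retrieving a vanishing fraction of the data suffices for recall tending to one.

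## 1 Introduction

Editing text by moving a latent vector requires similar sentences to have nearby codes. Shen et al. (2020) showed that an adversarial autoencoder with an unrestricted encoder has no reason to arrange this, since all assignments of sentences to codes reconstruct equally well. They proposed the denoising adversarial autoencoder (DAAE) as a remedy for text, and found that it improves neighborhood recall in practice.

Their positive theory has two parts. With four sentences and suitably separated codes, an optimal DAAE sends close pairs to close pairs. With many clusters, the objective has an upper bound that rewards separation between clusters. An upper bound does not identify the maximizers, so this leaves open whether the four-point guarantee extends to large datasets.

We answer the question in their model, for a Gaussian prior of fixed dimension $d\ge5$ and a growing number of clusters. The answer depends on whether the decoder's Lipschitz constant $L$ exceeds
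$$L_c=\mathbb E|Z|=\sqrt2\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\approx\sqrt d,\qquad Z\sim N(0,I_d).$$
Suppose $n$ sentences form clusters of size $K$, and we retrieve the $k$ nearest codes, where $\sqrt{nK}\ll k\ll n$. The recall of every optimal encoder tends to **zero** if $L<L_c$, and to **one** if $L>L_c$.

The first statement shows that no neighborhood guarantee can hold for all $L$. The second supplies one for every $L$ above the threshold. The failure has a simple geometric form: below $L_c$, denoising groups codes by direction rather than by distance.

## 2 Related Work

**Denoising.** Denoising autoencoders are due to Vincent et al. (2008). Creswell and Bharath (2018) combined them with the adversarial autoencoder of Makhzani et al. (2015). The closest work to ours is Shen et al. (2020), from which we take the model and the recall measure. Recent work studies denoising of manifold data (Yan et al., 2026) and bi-Lipschitz regularization of autoencoders (Zhan et al., 2026). We know of no earlier publication that determines the optimal geometry in this many-cluster model.

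**Metric Privacy.** Lipschitz log-probabilities also define geo-indistinguishability (Andrés et al., 2013). Bordenabe et al. (2014) optimize such mechanisms by linear programming. Normalizing Lipschitz scores can double their constant, as in the exponential mechanism (McSherry and Talwar, 2007). To reach the exact threshold, we construct a normalized decoder with no such loss.

**Rate-Distortion Theory.** Our dual problem resembles the dual formula for the rate-distortion function (Csiszár, 1974), with Euclidean distance as the distortion. Tan and Yao (1975) evaluated that function for a scalar Gaussian. We locate $L_c$ by testing the stability of a point mass, as in the phase transitions of Rose (1994). Here the decoder must be normalized everywhere, so the dual variable ranges over functionals that need not be positive measures. Our use of translated solutions is in the spirit of regularity via duality (Santambrogio, 2018).

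## 3 Methods

**Denoising Objective.** The sentences $x_1,\dots,x_n$ lie in a finite set $\mathcal X$ and form $M$ clusters of size $K\ge2$. The perturbation $p_C$ replaces a sentence by a uniformly random member of its cluster. We use the assumptions of Shen et al., with a Gaussian prior. Throughout, $|\cdot|$ is the Euclidean norm and $\hat z=z/|z|$.

**Assumption 1.** The encoder $E$ may be any bijection from the sentences to the codes $z_1,\dots,z_n$.

**Assumption 2.** The decoder may be any conditional distribution $p_G$ on $\mathcal X$ such that each $\log p_G(x\mid\cdot)$ is $L$-Lipschitz on all of $\mathbb R^d$.

**Assumption 3.** The codes are independent samples from $\gamma=N(0,I_d)$.

An encoder is *optimal* if it maximizes
$$J(E)=\sup_G\frac1n\sum_{i,j}p_C(x_j\mid x_i)\log p_G(x_i\mid E(x_j)).$$

Let $s(j)$ be the cluster of the sentence with code $z_j$. Let $\mathcal K$ be the cone of bounded positive functions on $\mathbb R^d$ with $L$-Lipschitz logarithm. Call $q_1,\dots,q_M\in\mathcal K$ *admissible* if $\frac1M\sum_sq_s\equiv1$. Appendix A shows that
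$$J(E)=\Phi(E)-\log n,\qquad \Phi(E)=\sup_{q\text{ admissible}}\frac1n\sum_j\log q_{s(j)}(z_j).\tag{1}$$

**Neighborhood Recall.** Indices $i\ne j$ are *mates* if $s(i)=s(j)$. We write $\langle\cdot\rangle$ for the average over ordered pairs of mates, and set
$$\mathrm{Recall}_k=\big\langle\mathbf 1\{z_j\text{ is among the }k\text{ nearest neighbors of }z_i\}\big\rangle .$$

## 4 Latent Space Geometry

### 4.1 A Toy Example

Between the origin and a code $z$, a decoder can raise a log-likelihood by at most $L|z|$. It cannot collect this full amount when mates point in different directions. Put $V=\frac1n\sum_j|z_j|$ and $H=\frac1n\sum_j|z_j|^{-1}$.

**Lemma 1.** *For any nonzero codes in any dimension, every encoder satisfies*
$$\Phi(E)\le LV-\frac{L}{8d^2H}\big\langle|\hat z_i-\hat z_j|\big\rangle^2.$$

Take $M=4$ and $K=2$. Let $u_1,\dots,u_4$ be the planar vectors $(\pm\cos\theta,\pm\sin\theta)$ for a small $\theta>0$, and use the eight codes $u_s$ and $2u_s$. They form four tight pairs, each of width at most $4\sin\theta$.

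Consider instead the encoder that pairs $u_s$ with $2u_s$. The functions $q_s(y)=1+\frac{L}{1+2L}\operatorname{clip}_{[-2,2]}(u_s\cdot y)$ are admissible and give $\Phi\ge\frac32L-O(L^2)$. By Lemma 1, every other pairing has $\Phi\le(\frac32-c)L$ for some $c=c(\theta)>0$. For small enough $L$, the optimum therefore breaks all four tight pairs and places mates at distance one.

### 4.2 Theoretical Analysis

We now return to Gaussian codes. **The theorems below use Assumptions 1–3, with $d\ge5$ and $L>0$ fixed and $M\to\infty$.** The cluster size $K\ge2$ may depend on $M$ arbitrarily. Limits are in probability, $O_P$ denotes a bound in probability, and statements about optimal encoders hold uniformly over them. Proofs are in the appendix.

The first result shows that the codes always allow a good geometry, and gives the optimal value.

**Theorem 1.** *Some encoder has $\langle|z_i-z_j|\rangle=O_P(M^{-1/d})$, and $\mathrm{Recall}_k\to1$ whenever $k/K\to\infty$. Both this encoder and the optimal encoders satisfy*
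$$J(E)=-\log n+\Lambda+O_P(M^{-1/d}),$$
*where $\Lambda\ge0$ depends only on $L$ and $d$. We have $\Lambda=LL_c$ if $L\le L_c$, and $\Lambda<LL_c$ if $L>L_c$.*

The upper bound in Theorem 3 of Shen et al. is never below $-\log(2K)$. In this regime it exceeds the optimum by at least $\log M-O_P(1)$.

Below the threshold, the optimum does not use the good geometry.

**Theorem 2.** *If $L<L_c$, every optimal encoder satisfies*
$$\big\langle|\hat z_i-\hat z_j|\big\rangle=O_P(M^{-1/(d-1)}),$$
*and $\langle\mathbf 1\{|z_i-z_j|\le\eta\}\rangle\to0$ for every sequence $\eta\to0$. Consequently $\mathrm{Recall}_k\to0$ whenever $k=o(n)$.*

We build a decoder that nearly attains the ceiling $LV$. Lemma 1 then forces the clusters of an optimal encoder into cones of angle about $M^{-1/(d-1)}$. Such a cone holds only about $K$ codes, so a cluster must extend along its length.

Above the threshold, denoising has the intended effect.

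**Theorem 3.** *If $L>L_c$, every optimal encoder satisfies $\langle\mathbf 1\{|z_i-z_j|\le\eta\}\rangle\to1$ whenever $\eta M^{1/(2d)}\to\infty$. Consequently $\mathrm{Recall}_k\to1$ whenever $k/\sqrt{nK}\to\infty$.*

The proof is a triangulation. Above $L_c$, mates that are not collinear with the origin incur a first-order loss. Translating the whole configuration changes the dual bound only at second order. Mates must therefore also be nearly collinear with points close to the origin, and these lines of sight locate them.

## 5 Conclusion

For Gaussian codes in fixed dimension $d\ge5$, the neighborhood guarantee for denoising extends to many clusters when $L>\mathbb E|Z|$ and fails when $L<\mathbb E|Z|$. Thus a smoother decoder can produce a worse latent geometry.

These results concern global optima and do not describe gradient training. In particular, the good encoder of Theorem 1 loses by a vanishing margin. Since $L$ and $d$ are fixed, the decoder recovers only a bounded number of nats, so near-perfect reconstruction is outside our scope. The critical value $L=L_c$ and dimensions $d\le4$ remain open, as does the question of whether $k/K\to\infty$ suffices in Theorem 3.

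# Supplementary Material

## A Preliminaries

The cone $\mathcal K$ is closed under maxima, minima, bounded mixtures and composition with 1-Lipschitz maps. Two members that agree on a sphere can be glued, using one inside the sphere and the other outside. We also use
$$|z-y|\le|z|-\hat z\cdot y+\frac{|y|^2}{2|z|},\tag{2}$$
which follows from $\sqrt{1+x}\le1+x/2$.

**Proof of (1).** Given $G$, let $q_s/M$ be the probability of cluster $s$ plus a $1/M$ share of the probability of non-training sentences. This family is admissible, and Jensen's inequality within each cluster gives $J\le\Phi-\log n$. Conversely, give probability $q_s/n$ to each sentence of cluster $s$. Mixing in an arbitrarily small uniform component makes all probabilities positive. ∎

**Proof of Lemma 1.** Let $q$ be admissible, let $i,j$ be mates in cluster $s$, and let $|y|=t$. Compare $z_i$ with one of $\pm y$ and $z_j$ with the other. With the better choice, (2) gives
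$$\log q_s(z_i)+\log q_s(z_j)\le\log q_s(y)+\log q_s(-y)+L\Big(|z_i|+|z_j|-|(\hat z_i-\hat z_j)\cdot y|+\frac{t^2}{2|z_i|}+\frac{t^2}{2|z_j|}\Big).$$
Average over mates and over $y=te_1,\dots,te_d$. By Jensen's inequality, $\sum_s\log q_s(\pm y)\le0$. With $A=\langle|\hat z_i-\hat z_j|\rangle$, we get $2\Phi\le L(2V-tA/d+t^2H)$. Take $t=A/(2dH)$. ∎

Let $\mathcal W_p$ denote Wasserstein distance, and let $\mu_M$ be the empirical measure of $z_1,\dots,z_M$. We use two known estimates, with constants depending on $d$.

- **(F)** For $d\ge3$, $\mathbb E\,\mathcal W_1(\mu_M,\gamma)\le CM^{-1/d}$ (Fournier and Guillin, 2015, Theorem 1).
- **(B)** For $d\ge4$, the empirical measure of $N$ independent uniform points on the unit sphere of $\mathbb R^d$ has expected $\mathcal W_2^2$ distance at most $CN^{-2/(d-1)}$ from the uniform measure (Borda, 2021, Theorem 2).

**Lemma 2.** *Let $p\in\{1,2\}$, and suppose $\mathbb E\,\mathcal W_p^p(\mu_M,\gamma)\le\epsilon_M$ for a pseudometric $\varrho$. There are an encoder with $s(j)=j$ for $j\le M$, and probability measures $\gamma_1,\dots,\gamma_M$ with average $\gamma$, such that*
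$$\frac1n\sum_j\Big(\varrho(z_j,z_{s(j)})^p+\int\varrho(z_j,a)^p\,d\gamma_{s(j)}(a)\Big)=O_P(\epsilon_M).$$

*Proof.* Split the codes into $K$ consecutive blocks of size $M$. Match each block optimally to the first, and let cluster $s$ consist of $z_s$ and its partners. By the triangle inequality through $\gamma$, each matching has expected average cost at most $2^p\epsilon_M$. Let $\gamma_s$ be the conditional law given $z_s$ in a coupling of $\mu_M$ and $\gamma$ whose cost is within $\epsilon_M$ of optimal. Apply the triangle and Markov inequalities. ∎

**Lemma 3.** *Consider the fraction of codes whose $k$-th nearest neighbor is within distance $\eta$. It tends to $0$ if $n\eta^d/k\to0$. It tends to $1$ if $\eta\to0$ and $n\eta^d/k\to\infty$.*

*Proof.* Given $z_1$, the number of other codes within distance $\eta$ is binomial. Its mean is at most $Cn\eta^d$, and at least $c(z_1)n\eta^d$ when $\eta\le1$, where $c(z_1)>0$. Markov's and Chebyshev's inequalities show that the expected fraction tends to $0$ and $1$, respectively. ∎

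## B A Decoder of Maximal Slope

**Lemma 4.** *There is a measurable family of positive functions $Q_a$, each with $L_c$-Lipschitz logarithm, such that for all $y$,*
$$Q_a(y)\ge e^{L_c(|a|-|a-y|)},\qquad\int Q_a(y)\,d\gamma(a)=1.$$

*Proof.* In this proof $L=L_c$. Let $R=|a|$, $t=|y|$ and $D=|a-y|$, and let $\theta$ be the angle between $a$ and $y$. The function $f(t,\theta,R)=R-D$ has partial derivatives
$$f_t=\frac{R\cos\theta-t}{D},\qquad f_\theta=-\frac{Rt\sin\theta}{D},$$
$$f_{t\theta}=-\frac{R^2\sin\theta\,(R-t\cos\theta)}{D^3},\qquad f_{tR}=\frac{Rt\sin^2\theta}{D^3}.$$
We show that the mean of $e^{Lf}$ is nonincreasing in $t$. We then restore the missing mass without increasing any slope.

**Step 1: $\int e^{Lf}f_t\,d\gamma(a)\le0$.** For $y=te_1$ we have $f_t=\cos\theta-\partial f/\partial a_1$. Gaussian integration by parts gives
$$L\int e^{Lf}f_t\,d\gamma=\mathbb E[(L-R)\psi(R)]=-\operatorname{Cov}(R,\psi(R)),$$
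where $\psi(R)$ is the mean of $e^{Lf}\cos\theta$ over the direction of $a$. The last equality uses $L=\mathbb ER$.

For $\theta<\pi/2$, both $e^{Lf}$ and
$$f_R=1-\frac{R-t\cos\theta}{\sqrt{(R-t\cos\theta)^2+t^2\sin^2\theta}}\ge0$$
are at least as large at $\theta$ as at $\pi-\theta$. Hence $\psi'\ge0$, and the covariance is nonnegative.

**Step 2: a family of corrections.** Define
$$m(t,\theta,R)=\begin{cases}0&\text{if }t\le R\cos\theta,\\ 2\sqrt{1-R^2/t^2}&\text{if }R<t\cos\theta,\\ -2f_t&\text{otherwise.}\end{cases}$$
The formulas agree on their common boundaries when $D>0$. By the derivatives above, $m$ is nondecreasing in $\theta$ and nonincreasing in $R$. Also $0\le m\le2\max(-f_t,0)$. In the second case this follows from $f_t^2=1-R^2\sin^2\theta/D^2$ and $D\ge t\sin\theta$.

For measurable $\kappa:[0,\infty)\to[0,1]$, put
$$g(t,\theta,R)=\int_0^t\kappa(\tau)\,m(\tau,\theta,R)\,d\tau\ge0 .$$
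We claim that $f+g$ is 1-Lipschitz in $y$. We have $|f_t+g_t|\le|f_t|$, so it suffices to show $0\le g_\theta\le2|f_\theta|$.

Now $m_\theta=-2f_{t\theta}\ge0$ in the third case, and $m_\theta=0$ in the others. If $t\cos\theta\le R$, then $f_{t\theta}\le0$ throughout $[0,t]$, and integration gives the bound. If $t\cos\theta>R$, then $D\le t$ and
$$g_\theta\le-2\int_{R\cos\theta}^{R/\cos\theta}f_{t\theta}\,d\tau=2R(1-\cos\theta)\le2R\sin\theta\le2|f_\theta|.$$

**Step 3: the total mass can be steered.** Let $T(t)=\int e^{L(f+g)}d\gamma(a)$. For almost every $t$,
$$T'(t)=L\int e^{L(f+g)}\big(f_t+\kappa(t)m\big)\,d\gamma .$$
If $\kappa(t)=0$, then $T'(t)\le0$ by Step 1, because $g>0$ only where $f_t<0$.

We claim that $T'(t)\ge0$ if $\kappa(t)=1$. We have $f_t+m=|f_t|$ unless $R<t\cos\theta$, that is, unless $a$ lies in the ball with diameter $[0,y]$. Parametrize this ball by $a=y-\rho\omega$, where $|\omega|=1$ and $0<\rho<b:=y\cdot\omega$. With $x=\rho/b$,
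$$R^2=t^2-\rho(2b-\rho),\qquad f_t+m=\frac bt\Big(2\sqrt{x(2-x)}-1\Big).$$
The last expression increases in $x$ and is positive for $x\ge2/5$. Its mean over $[0,2/5]$ is also positive, since
$$\int_0^{2/5}2\sqrt{x(2-x)}\,dx\ge2\sqrt{8/5}\int_0^{2/5}\sqrt x\,dx=\frac{16}{15}\cdot\frac25 .$$

For fixed $\omega$, it is integrated against the weight $\rho^{d-1}e^{-R^2/2}e^{L(f+g)}$. As $\rho$ grows, $R$ decreases and $\theta$ increases, so $g$ is nondecreasing. For $x\le2/5$, the logarithmic derivative of the weight is therefore at least
$$\frac{d-1}\rho+(b-\rho)-2L\ge\frac{d-1}\rho+\frac{3\rho}2-2L\ge\sqrt{6(d-1)}-2\sqrt d\ge0 .$$
Here we used $L_c\le\sqrt d$. Two nondecreasing functions have nonnegative covariance, so the range $x\le2/5$ contributes a nonnegative amount. This proves the claim.

**Step 4: choosing $\kappa$.** We have $T(0)=1$. On successive intervals of length $\epsilon$, choose a constant value of $\kappa$ that makes $T=1$ at the right endpoint. Step 3 and the intermediate value theorem make this possible. Then $|\log T|\le L\epsilon$ everywhere.

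Let $\epsilon\to0$ along a subsequence on which $\kappa$ converges weak-* in $L^\infty$. The functions $g$ converge pointwise and $f+g\le t$, so the limit has $T\equiv1$. Set $Q_a=e^{L(f+g)}$. ∎

Now let $\lambda=L/L_c\le1$, and let $\gamma_1,\dots,\gamma_M$ be probability measures with average $\gamma$. The functions $q_s(y)=\int Q_a(\lambda y)\,d\gamma_s(a)$ are admissible. Jensen's inequality gives
$$\Phi(E)\ge LV-\frac Ln\sum_j\int X(a/\lambda,z_j)\,d\gamma_{s(j)}(a),\tag{3}$$
where $X(b,z)=|z|+|b-z|-|b|$.

## C Proof of Theorem 1

**The dual problem.** Let $\mathcal N$ be the set of linear functionals $\nu$ on bounded Lipschitz functions such that $\nu(1)=1$ and $\nu\ge0$ on $\mathcal K$. Put $\|\phi\|=\sup|\phi|+\operatorname{Lip}(\phi)/L$. Since $c\pm\phi\in\mathcal K$ for $c>\|\phi\|$,
$$|\nu(\phi)|\le\|\phi\|.\tag{4}$$
Define
$$h_\nu(z)=\sup_{q\in\mathcal K}\log\frac{q(z)}{\nu(q)},\qquad\Lambda=\inf_{\nu\in\mathcal N}\int h_\nu\,d\gamma .$$
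Each $h_\nu$ is nonnegative, and is either $L$-Lipschitz or identically infinite. Taking $\nu(\phi)=\phi(0)$ shows that $\Lambda\le LL_c$.

Let $\bar\phi(y)$ be the mean of $\phi$ over the sphere $S_{|y|}$ of radius $|y|$ about the origin. Call $\nu$ *radial* if $\nu(\phi)=\nu(\bar\phi)$ for all $\phi$.

**Lemma 5.** *The infimum $\Lambda$ is attained by a radial functional.*

*Proof.* Let $\xi$ be a smooth probability density supported in the ball of radius $\epsilon$, and let $\Pi$ be the projection onto the ball of radius $1/\epsilon$. For $\nu\in\mathcal N$, the functional $\nu_1(\phi)=\nu((\phi*\xi)\circ\Pi)$ lies in $\mathcal N$ and satisfies
$$h_{\nu_1}(z)\le h_\nu(z)+L\epsilon+L|z-\Pi z|.$$
By (4) and the Riesz representation theorem, $\nu_1$ is a compactly supported signed measure. Its average $\nu_2$ over the orthogonal group is therefore radial. Jensen's inequality gives $h_{\nu_2}\le\overline{h_{\nu_1}}$. Letting $\epsilon\to0$ shows that restricting to radial functionals does not change the infimum.

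By (4), the radial members of $\mathcal N$ form a weak-* compact set. Each map $\nu\mapsto h_\nu(z)$ is lower semicontinuous. So is
$$\int h_\nu\,d\gamma=\sup_\mu\Big[\int h_\nu\,d\mu-L\,\mathcal W_1(\mu,\gamma)\Big],$$
where $\mu$ ranges over finitely supported probability measures. Hence the minimum is attained. ∎

From now on, $\nu$ is a radial minimizer and $h=h_\nu$. We write radial functions also as functions of the radius.

**Upper bound.** An admissible family has $\frac1M\sum_s\nu(q_s)=1$, so $\sum_s\log\nu(q_s)\le0$. Every encoder therefore has
$$\Phi(E)\le\frac1n\sum_jh(z_j)=\Lambda+O_P(n^{-1/2}).$$

**Lower bound.** For $\phi\in\mathcal K$, let
$$P(\phi)=\sup\Big\{\frac1M\sum_{s=1}^M\log q_s(z_s):\ q_s\in\mathcal K,\ \frac1M\sum_sq_s=\phi\Big\}.$$
This function is finite and concave, and $1$ is an interior point of $\mathcal K$. By the Hahn–Banach theorem, some linear functional $\tilde\nu$ satisfies $P(\phi)\le P(1)+\tilde\nu(\phi-1)$ on $\mathcal K$. The identity $P(c\phi)=P(\phi)+\log c$ forces $\tilde\nu(1)=1$ and $\tilde\nu>0$ on $\mathcal K$.

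If $\tilde\nu(q_s)=1$ for every $s$, then $\frac1M\sum_s\log q_s(z_s)\le P(\frac1M\sum_sq_s)\le P(1)$. Taking the supremum gives
$$P(1)\ge\int h_{\tilde\nu}\,d\mu_M\ge\Lambda-L\,\mathcal W_1(\mu_M,\gamma).$$

Take the encoder of Lemma 2 for the Euclidean metric and $p=1$. By (F),
$$\Phi(E)\ge P(1)-\frac Ln\sum_j|z_j-z_{s(j)}|\ge\Lambda-O_P(M^{-1/d}).$$
This encoder also has $\langle|z_i-z_j|\rangle=O_P(M^{-1/d})$. Its recall tends to one by Lemma 3, applied with $1/M\ll\eta^d\ll k/n$.

**The value of $\Lambda$.** Suppose $L\le L_c$. The triangle inequality gives $X(a/\lambda,z)\le X(a,z)\le2|a-z|$. For the same encoder, (3) yields $\Phi\ge LV-o_P(1)$. Since $V\to L_c$, we get $\Lambda=LL_c$.

Suppose $L>L_c$, and let $\sigma_t$ be the uniform measure on $S_t$. Then $h_{\sigma_t}(z)\le L|z|-I_t(z)$, where
$$I_t(z)=\log\int e^{L(|z|-|z-y|)}d\sigma_t(y)=\frac{Lt^2}{2d}\Big(L-\frac{d-1}{|z|}\Big)+o(t^2)$$
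for each $z\ne0$. By (2), $I_t(z)\ge-Lt^2/(2|z|)$, so Fatou's lemma applies. Using $(d-1)\mathbb E|Z|^{-1}=L_c$, we obtain
$$\liminf_{t\to0}t^{-2}\,\mathbb EI_t(Z)\ge\frac{L(L-L_c)}{2d}>0.$$
Hence $\Lambda<LL_c$. ∎

## D Proof of Theorem 2

Let $\lambda=L/L_c<1$, $\beta=\lambda^{-1/2}$ and $\omega=M^{-1/(d-1)}$. For $l\in\mathbb Z$, let $\pi_l$ be the Gaussian mass of the shell $\{\beta^l\le|z|<\beta^{l+1}\}$. For $z$ in shell $l$ and $a$ in shell $l'$, define
$$\varrho(z,a)^2=\begin{cases}\beta^l|\hat z-\hat a|^2&\text{if }l=l',\\ \beta^l+\beta^{l'}&\text{otherwise.}\end{cases}$$
This is the pseudometric obtained by placing the shells in mutually orthogonal copies of $\mathbb R^d$ through $z\mapsto\beta^{l/2}\hat z$.

**Transport cost.** We couple shell by shell, as do Fournier and Guillin (2015). Let $N_l$ of the first $M$ codes lie in shell $l$. Their directions are independent and uniform. Match mass $\min(N_l/M,\pi_l)$ inside each shell using (B). Match the remainder arbitrarily, at cost at most $2\sum_l\beta^l|N_l/M-\pi_l|$. By Jensen's inequality,
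$$\mathbb E\,\mathcal W_2^2(\mu_M,\gamma)\le C\sum_l\beta^l\Big(\pi_l^{1-2/(d-1)}\omega^2+\sqrt{\pi_l/M}\Big)=O(\omega^2).$$
The last step uses $d\ge5$.

**An encoder near the ceiling.** We claim that $X(a/\lambda,z)\le C\varrho(z,a)^2$. In different shells, this follows from $X\le2|z|$. In the same shell, $b=a/\lambda$ has $|b|\ge\beta|z|$. Since $|b-z|^2=(|b|-|z|)^2+|b||z||\hat a-\hat z|^2$,
$$X(b,z)\le\frac{|b||z||\hat a-\hat z|^2}{2(|b|-|z|)}\le\frac{\beta}{2(\beta-1)}|z||\hat a-\hat z|^2.$$
Lemma 2 and (3) now give $\max_E\Phi(E)\ge LV-O_P(\omega^2)$. As $H=O_P(1)$, Lemma 1 shows that every optimal encoder has $\langle|\hat z_i-\hat z_j|\rangle=O_P(\omega)$.

**Aligned pairs are rarely close.** Let $\eta\to0$ and $B=\eta^{-1/d}$. The fraction of mate pairs with $|\hat z_i-\hat z_j|>B\omega$ is $O_P(\eta^{1/d})$.

Gaussian norms and directions are independent, and the norm has bounded density. Among all ordered pairs of distinct codes, the expected number with $|\hat z_i-\hat z_j|\le B\omega$ and $\big||z_i|-|z_j|\big|\le\eta$ is therefore at most
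$$Cn^2(B\omega)^{d-1}\eta=CnK\eta^{1/d}.$$
There are $n(K-1)\ge nK/2$ ordered mate pairs. Hence $\langle\mathbf 1\{|z_i-z_j|\le\eta\}\rangle=O_P(\eta^{1/d})$.

For $k=o(n)$, take $\eta=(k/n)^{1/(2d)}$. By Lemma 3, all but a vanishing fraction of the codes have their $k$ nearest neighbors within distance $\eta$. Thus $\mathrm{Recall}_k\to0$. ∎

## E Proof of Theorem 3

### E.1 The Cost of Sharing a Cluster

For $q\in\mathcal K$, define
$$\ell(q,z)=h(z)-\log\frac{q(z)}{\nu(q)}\ge0,\qquad\delta(x,y)=\inf_{q\in\mathcal K}\big[\ell(q,x)+\ell(q,y)\big].$$
The loss $\ell$ is unchanged by rescaling $q$ and is $2L$-Lipschitz in $z$. Write $\vee$ and $\wedge$ for the maximum and minimum of functions. If $p(x)=q(x)$, then for every $y$,
$$\ell(p\vee q,y)\le\ell(q,y)+\ell(p,x).\tag{5}$$
To see this, scale so that $p(x)=q(x)=e^{h(x)}$. Then $\nu(p)$, $\nu(q)$ and $\nu(p\wedge q)$ are all at least $1$, so
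$$\nu(p\vee q)=\nu(p)+\nu(q)-\nu(p\wedge q)\le\nu(p)\nu(q).$$

Applying (5) twice gives the triangle inequality for $\delta$. Thus $\delta$ is an orthogonally invariant pseudometric with $\delta(x,y)\le2L|x-y|$. Let $\Delta(r)$ be the $\delta$-diameter of $S_r$. It is continuous in $r$.

**Lemma 6.** *For $r>0$, we have $\Delta(r)=0$ if and only if $h(r)=h(0)+Lr$. In that case there is a sequence of radial $q\in\mathcal K$ with $\nu(q)=1$ and $q(r)\to e^{h(r)}$.*

Here and below, we suppress the index of sequences.

*Proof.* If $h(r)=h(0)+Lr$ and $z\in S_r$, then $\ell(q,0)\le\ell(q,z)$ for all $q$. Hence $\delta(0,z)=0$, and $\Delta(r)=0$.

Conversely, suppose $\Delta(r)=0$, and fix $z\in S_r$ and a finite net of $S_r$. For each net point, choose a function with arbitrarily small loss both there and at $z$, scaled to equal $1$ at $z$. By (5), their maximum has arbitrarily small loss on the net. Refining the net and taking spherical means gives the required sequence $q$.

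Fix $p\in\mathcal K$ with $\nu(p)=1$. For small $\epsilon>0$, put
$$u=q+\epsilon p,\qquad c=q(r)+\epsilon p(0)e^{Lr},\qquad w=\epsilon p(0)e^{Lr}/c=O(\epsilon).$$
For $|y|=t$, the Lipschitz bounds and convexity of the exponential give
$$u(y)\ge ce^{-L|r-t|}\big(1-w+we^{-2L\min(r,t)}\big)\ge ce^{-L|r-t|-2Lw\min(r,t)}.$$
On the other hand,
$$|y-z|-|r-t|=\frac{rt|\hat y-\hat z|^2}{|y-z|+|r-t|}\ge\tfrac12\min(r,t)|\hat y-\hat z|^2.$$
So $\phi(y)=(ce^{-L|y-z|}-u(y))_+$ vanishes unless $|\hat y-\hat z|^2<4w$. These directions have measure $O(\epsilon^{(d-1)/2})=O(\epsilon^2)$. Also $\phi\le c$ and $\operatorname{Lip}(\phi)\le2Lc$. By (4), $|\nu(\phi)|\le\|\bar\phi\|=O(\epsilon^2)$, uniformly along the sequence.

The function $u+\phi$ belongs to $\mathcal K$ and is at least $c$ at $z$. Hence $c\le e^{h(r)}(1+\epsilon+O(\epsilon^2))$. Passing to the limit in $q$ and then letting $\epsilon\to0$ gives $p(0)e^{Lr}\le e^{h(r)}$. The supremum over $p$ yields $h(0)+Lr\le h(r)$. The reverse inequality holds because $h$ is $L$-Lipschitz. ∎

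### E.2 Every Sphere Has Positive Diameter

**Lemma 7.** *If $L>L_c$, then $\Delta(r)>0$ for all $r>0$.*

*Proof.* The radii with $h(r)=h(0)+Lr$ form a closed interval containing $0$. It is bounded, since otherwise $\Lambda\ge LL_c$, contrary to Theorem 1. Suppose its right endpoint $r$ is positive. We will contradict the minimality of $\nu$.

Put $\alpha=e^{-h(0)}$ and $\nu'(\phi)=\nu(\phi)-\alpha\phi(0)$. Then $\nu'\ge0$ on $\mathcal K$. The sequence in Lemma 6 satisfies $e^{-Lr}q(r)\le q(0)\le e^{h(0)}$. After rescaling, it is a sequence of radial functions with
$$q(0)=1,\qquad q(r)\to e^{Lr},\qquad\nu'(q)\to0 .$$

**Step 1.** *If a sequence $g\in\mathcal K$ has $g(0)=1$ and $\nu'(g)\to0$, then its oscillation on $S_r$ tends to $0$.*

On bounded sets, these functions are uniformly Lipschitz and uniformly bounded away from $0$ and $\infty$. If the claim fails, then along a subsequence their oscillation is bounded below on every $S_t$ with $t\in[r,r+b]$, for some $b>0$. By the Poincaré inequality on the sphere, the mean of the squared tangential gradient is then bounded below too. Since
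$$|\partial_tg|\le\sqrt{L^2g^2-|\nabla_{\rm tan}g|^2}\le Lg-\frac{|\nabla_{\rm tan}g|^2}{2Lg},$$
the radial function $u=q(r)\bar g/\bar g(r)$ satisfies $|u'|\le(L-c)u$ almost everywhere on $[r,r+b]$, for a fixed $c>0$. It also satisfies $\nu'(u)\to0$.

Let $F$ equal $q$ inside $S_r$ and $u$ outside. Both $F$ and $q+u-F$ lie in $\mathcal K$, so $\nu'(F)\to0$.

Define a continuous radial function $\phi$ that vanishes for $t\le r$, is constant for $t\ge r+b$, and satisfies
$$u(t)(1+\phi(t))=q(r)e^{L(t-r)}\quad\text{on }[r,r+b].$$
Both $\phi$ and $\phi'$ are uniformly bounded. The slack in the slope of $u$ implies that $u(B-\phi)\in\mathcal K$ for a large fixed $B$. Hence $\nu'(u\phi)\le B\nu'(u)\to0$.

Now $F+u\phi$ lies in $\mathcal K$ and equals $1$ at the origin. Its value at radius $r+b$ tends to $e^{L(r+b)}$, while $\nu(F+u\phi)\to\alpha$. This gives $h(r+b)=h(0)+L(r+b)$, contrary to the choice of $r$.

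**Step 2.** *If $|z|>r$ and a sequence $p\in\mathcal K$ has $p(0)=1$ and $\ell(p,z)\to0$, then $p\to e^{Lr}$ uniformly on $S_r$.*

The values $\nu(p)$ are bounded, and any $\tilde p\in\mathcal K$ with $\tilde p(z)\ge p(z)$ has
$$\nu(\tilde p)\ge\nu(p)-o(1).\tag{6}$$
Taking $\tilde p=p\vee q$ gives $\nu(p\wedge q)\le\nu(q)+o(1)$, so $\nu'(p\wedge q)\to0$. On $S_r$ we have $p\le e^{Lr}$, and hence $p\wedge q=p-o(1)$. By Step 1, the oscillation of $p$ on $S_r$ tends to $0$.

Let $\zeta=\max_{S_r}p/q(r)$. Let $\psi$ equal $(p-\zeta q)_+$ inside $S_r$ and $0$ outside. By gluing, both $p-\psi$ and $\zeta q+\psi$ lie in $\mathcal K$. The first gives $\nu(\psi)\le o(1)$ by (6), and the second gives $\nu'(\psi)\ge-o(1)$. Therefore
$$\alpha(1-\zeta)_+=\alpha\psi(0)=\nu(\psi)-\nu'(\psi)\le o(1).$$
Thus $\max_{S_r}p\to e^{Lr}$, which proves Step 2.

**Step 3: improving $\nu$.** Fix $t\in(0,r)$, and put
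$$\nu_\epsilon(\phi)=\nu(\phi)+\epsilon\big(\bar\phi(t)-\phi(0)\big),\qquad Y(p)=\frac{\bar p(t)-p(0)}{\nu(p)}.$$
On $\mathcal K$ we have $|Y|\le(e^{Lt}-1)/\alpha$. So $\nu_\epsilon\in\mathcal N$ for small $\epsilon>0$, and
$$h_{\nu_\epsilon}(z)-h(z)=\sup_p\big[-\ell(p,z)-\log(1+\epsilon Y(p))\big]=O(\epsilon)$$
uniformly in $z$. Let $\epsilon\to0$ along a sequence. For fixed $z$, choose $p$ within $\epsilon^2$ of the supremum, with $p(0)=1$. Then $\ell(p,z)\to0$, and
$$\limsup\frac{h_{\nu_\epsilon}(z)-h(z)}\epsilon\le-\liminf Y(p).$$

If $|z|>r$, Step 2 and the Lipschitz bound give $\bar p(t)\to e^{Lt}$. Since $h\ge0$, we also have $\nu(p)\le e^{L|z|}+o(1)$. Thus $\liminf Y(p)\ge Lt\,e^{-L|z|}$.

If $0<|z|\le r$, then $\nu(p)\ge\alpha$ and $h(z)=h(0)+L|z|$ give $p(z)\ge e^{L|z|-o(1)}$. By (2) and the Lipschitz bound, $\bar p(t)\ge1-Lt^2/(2|z|)-o(1)$. Thus $\liminf Y(p)\ge-Lt^2/(2\alpha|z|)$.

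The reverse Fatou lemma now gives
$$\limsup\frac{\int h_{\nu_\epsilon}d\gamma-\Lambda}\epsilon\le-Lt\,\mathbb E\big[e^{-L|Z|}\mathbf 1\{|Z|>r\}\big]+\frac{Lt^2}{2\alpha}\mathbb E|Z|^{-1}.$$
This is negative for small $t$, contradicting the definition of $\Lambda$. So $r=0$, and Lemma 6 completes the proof. ∎

### E.3 Triangulation

For nonzero $x,y$, let $\varphi\in[0,\pi/2]$ be the angle between the lines they span. Suppose $\varphi>0$. Rotations fixing $y$ move $x$ through every angle in $[0,2\varphi]$. By invariance and the triangle inequality, any two points of $S_{|x|}$ at angle at most $2\varphi$ are within $\delta$-distance $2\delta(x,y)$. Any two points of that sphere can be joined by at most $\pi/\varphi$ such steps. Hence $\varphi\,\Delta(|x|)\le2\pi\delta(x,y)$, which also holds when $\varphi=0$.

Let $[x,y]=(xy^{\top}-yx^{\top})/\sqrt2$, whose Frobenius norm is $|x||y|\sin\varphi$. By Lemma 7 and the continuity of $\Delta$, for each $B>1$,
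$$\|[x,y]\|_F\le C_B\,\delta(x,y)\qquad\text{when }|x|,|y|\in[1/(2B),2B].\tag{7}$$

If $(q_s)$ is admissible, so is its translate $(q_s(\cdot-v))$. Use the translate in the definition of $\delta$, apply $\sum_s\log\nu(q_s(\cdot-v))\le0$, and optimize over $q$. This gives
$$\big\langle\delta(z_i+v,z_j+v)\big\rangle\le2\Big(\frac1n\sum_jh(z_j+v)-\Phi(E)\Big).$$
The map $v\mapsto\mathbb Eh(Z+v)$ is smooth and even, so it equals $\Lambda+O(|v|^2)$. Put $\tau=M^{-1/(2d)}$. By Theorem 1, every optimal encoder satisfies
$$\big\langle\delta(z_i+v,z_j+v)\big\rangle=O_P(\tau^2)\qquad\text{for }v\in\{0,\tau e_1,\tau e_2\}.\tag{8}$$

We have
$$[x+v,y+v]-[x,y]=[x-y,v],\qquad|w|\le\|[w,e_1]\|_F+\|[w,e_2]\|_F.$$
Combining these with (7) and (8), for each fixed $B$,
$$\Big\langle|z_i-z_j|\,\mathbf 1\big\{|z_i|,|z_j|\in[1/B,B]\big\}\Big\rangle=O_P(\tau).$$
The fraction of excluded mate pairs is at most $2\Pr(|Z|\notin[1/B,B])+o_P(1)$. If $\eta/\tau\to\infty$, Markov's inequality followed by $B\to\infty$ gives $\langle\mathbf 1\{|z_i-z_j|>\eta\}\rangle\to0$.

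Finally, $\sqrt{nK}=n/\sqrt M$. If $k/\sqrt{nK}\to\infty$, choose $\eta$ with $M^{-1/2}\ll\eta^d\ll k/n$. Lemma 3 then gives $\mathrm{Recall}_k\to1$. ∎
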